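# Single-Point Convergence of the Constrained Cross-Entropy Method for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wen and Topcu proved that their constrained cross-entropy method approaches an internally chain recurrent set of an ordinary differential equation. We determine when this can be strengthened to convergence to a point. We first recover their conclusion for measurable objectives and constraints, without their continuity, quantile-uniqueness or smoothing hypotheses. We then change one step: the elite samples are counted with the weights that are used to average them. After this change, almost every bounded run converges to a single equilibrium, isolated or not. For bounded sufficient statistics and polynomial sample sizes $n_l$, this holds on every problem if and only if the gains $\alpha_l$ satisfy $\sum_l\alpha_l/\sqrt{n_l}<\infty$. For Gaussian sampling we also obtain results that do not assume boundedness. Some change to the algorithm is unavoidable, because the original method can cycle on a smooth problem with exactly one equilibrium.**

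## I. Introduction

We consider the search for a policy that maximizes an expected trajectory reward while keeping an expected trajectory cost below a threshold. A robot that must reach a target with a small collision probability is a typical case. Both expectations may be nonconvex and discontinuous in the policy parameters, and the initial policy may be infeasible.

The constrained cross-entropy (CCE) method of Wen and Topcu [1] is designed for this setting. It draws policies from an exponential family, ranks them with priority given to feasibility, and moves the sampling distribution toward a reward-weighted average of the best ones. Their main result [1, Theorem 1] says that the iterates approach a connected internally chain recurrent set of an ordinary differential equation (ODE).

This guarantee leaves two gaps. A chain recurrent set can be a periodic orbit or a continuum of equilibria, so the iterates need not converge. Also, the hypotheses exclude distributions at which the method switches from seeking feasibility to improving reward (Remark 1). We therefore ask: when does the method converge to one distribution, with no smoothness assumed of the objective or the constraint?

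Our approach is to freeze the elite set at its limiting position. The weighted probability of a fixed set is analytic in the natural parameter, however irregular the set is, and so it satisfies a Łojasiewicz inequality. If samples are counted and averaged with the same weights, the error caused by freezing is of lower order than the Łojasiewicz bound. We call such a method *balanced*.

The paper makes four contributions.

1. We prove the conclusion of [1, Theorem 1], for the same algorithm, under much weaker hypotheses.
2. For balanced methods, which include the classical equal-weight cross-entropy (CE) method, we prove convergence to a single equilibrium, with finite length and a rate. Constant gains are allowed.
3. For Gaussian families we remove the boundedness hypothesis. A run either converges or leaves every compact parameter set for good. With a fixed covariance and a coercive constraint function, it converges almost surely.
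4. We show that the sample-size condition is sharp and that balance cannot be dropped. The second of these facts disproves the claim of [1, Theorem 4] that isolated equilibria imply convergence.

## II. Related Work

The closest results are [1] and the theorem of Hu, Hu and Chang [2, Theorem 3.1] on which it is modeled. Both use Benaïm's theory [3] and conclude convergence to a chain recurrent set. Joseph and Bhatnagar [4] analyze an incremental CE variant by ODE methods. Model reference adaptive search [5] achieves global convergence, but it fits a different sequence of target distributions.

Another line of work studies monotonicity with infinitely many samples. Ollivier et al. [6] showed that the equal-weight flow improves the quantile of the objective. Akimoto and Ollivier [7] extended this to finite steps, and Guilmeau, Chouzenoux and Elvira [8] quantified the improvement. Our Lemma 4 is a perturbed form of their Jensen argument. These works do not prove convergence of the iterates. Kimura and Akimoto [9] recently treated the infinite-sample Gaussian iteration on strongly convex quadratics. They proved that the covariance vanishes and, under a conditioning hypothesis, that the mean converges.

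Deducing finite length from a gradient inequality is due to Łojasiewicz [10]; see [11] for descent methods and [12], [13] for stochastic gradients. Correcting a Lyapunov function by the tail sum of squared errors is also a known device [14]. Lemma 6 follows this tradition. Those theorems concern the gradient of a fixed objective, whereas the CE drift need not be a gradient and the quantile need not be continuous. To our knowledge, the reduction to a frozen elite set and the resulting sharp convergence criterion for CE are new.

## III. Preliminaries

Let $\nu$ be a $\sigma$-finite measure on $\Theta\subseteq\mathbb R^{d_\theta}$ and let $\Gamma:\Theta\to\mathbb R^{d_v}$ be measurable. The associated natural exponential family has $\nu$-densities
$$f_v(\theta)=e^{v\cdot\Gamma(\theta)-K(v)},\qquad v\in\mathcal V:=\{v:K(v)<\infty\},$$
where $K(v)=\log\int e^{v\cdot\Gamma}d\nu$. Write $m(v)=\mathbb E_v\Gamma$, $I(v)=\mathrm{Cov}_v\Gamma$ and $X=\Gamma(\theta)-m(v)$.

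Throughout, $\mathcal V$ is nonempty and open and $I(v)$ is positive definite. Then $m$ is a diffeomorphism from $\mathcal V$ onto the interior $\mathcal M$ of the closed convex hull of the support of $\Gamma$. Moreover, $v\mapsto\mathbb E_v\psi$ is real analytic for every bounded measurable $\psi$ [15, Chapters 2 and 3]. All members of the family have the same null sets.

We use the Łojasiewicz inequality [10] in the following form. If $\Phi$ is real analytic and $\Phi(v^*)=0$, then $|\nabla\Phi|\ge c|\Phi|^\vartheta$ near $v^*$ for some $c>0$ and $\vartheta\in(1/2,1)$.

Besides the Euclidean norm $|\cdot|$, we use the dual norms $|h|_v^2=h^\top I(v)h$ and $\|y\|_v^2=y^\top I(v)^{-1}y$. All three are uniformly equivalent on compact subsets of $\mathcal V$. The positive constants $c,C$ may change from line to line.

Call $\mathcal C\subseteq\mathcal V$ *uniform* if $\sup_{v\in\mathcal C}\mathbb E_ve^{a\|X\|_v}<\infty$ for some $a>0$. Compact sets are uniform because $\mathcal V$ is open. For Gaussian families with full, diagonal or fixed covariance, $\mathcal V$ itself is uniform. Indeed, standardizing $\theta$ transforms $\Gamma$ by an invertible affine map, so the law of $\|X\|_v$ does not depend on $v$.

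**Lemma 1.** *Let $\mathcal C$ be uniform, $\omega(p)=p\log(e/p)$ and $\Lambda_v(h)=\log\mathbb E_ve^{h\cdot X}$. There are $C,r_0>0$ such that, for all $v\in\mathcal C$, all events $B$ and all $h$,*
$$\mathbb E_v[\|X\|_v\mathbf 1_B]\le C\omega(P_v(B)),\qquad \Lambda_v(h)\ge\tfrac14\min\{|h|_v^2,\ r_0|h|_v\}.$$

*Proof.* Jensen's inequality gives $a\,\mathbb E_v[\|X\|_v\mid B]\le\log(C/P_v(B))$, which implies the first bound. Next, $\mathbb E_ve^{h\cdot X}\ge1+|h|_v^2/2-C|h|_v^3$. This gives the second bound for $|h|_v\le r_0$ with $r_0$ small. Convexity and $\Lambda_v(0)=0$ extend it to larger $h$. □

## IV. Balanced Cross-Entropy Framework

### A. Problem Formulation

Let $G(\theta)$ and $H(\theta)$ be the expected reward and cost of the policy $\pi_\theta$. The goal is to maximize $G$ subject to $H\le d$. We assume only that $G$ and $H$ are real-valued and measurable, and that $1\le G\le\bar w$ for a constant $\bar w$. These bounds are those of [1, Assumption (2e)] after rescaling. As in the analysis of [1], sampled policies are evaluated exactly.

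Define a score, with smaller values preferred, by
$$r(\theta)=\begin{cases}-G(\theta),&H(\theta)\le d,\\ H(\theta)-d,&H(\theta)>d.\end{cases}$$
Steps 7–10 of [1, Algorithm 1] select the samples with the smallest scores. To break ties, we give each sample an independent uniform mark $s\in[0,1]$ and order the pairs $(r,s)$ lexicographically. From now on, $P_v$ and $\mathbb E_v$ include the mark.

### B. Surrogate Objective

Fix $\rho\in(0,1)$ and measurable functions $W,Q:\Theta\to[1,\bar w]$. We call $W$ the *counting weight* and $Q$ the *averaging weight*.

A *top set* is an event of positive probability of the form $\{(r,s)\le(a,b)\}$, with $a\in\mathbb R$ and $b\in[0,1]$. Top sets are nested, and we identify those that differ by a null set. For a top set $A$, put
$$F_A(v)=\mathbb E_v[W\mathbf 1_A],\qquad \Phi_A(v)=\log(F_A(v)/\rho).$$
The marks remove atoms, and $W\ge1$. Hence, for fixed $v$, each value in $(0,1)$ equals $F_A(v)$ for exactly one top set $A$. The *elite set* $A(v)$ is the one with $F_{A(v)}(v)=\rho$. Define the drift
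$$g(v)=\frac{\mathbb E_v[Q\mathbf 1_{A(v)}X]}{\mathbb E_v[Q\mathbf 1_{A(v)}]}.\tag{1}$$

For $(W,Q)=(1,G)$, this is the field $\tilde L(v;\rho)$ of [1] whenever the elite indicator used there has mean $\rho$. Formula (1) also accounts for ties at the cutoff. If $W=Q$, then $g(v)=\nabla\Phi_A(v)$ with $A$ held fixed at $A(v)$.

### C. The Algorithm

The schedule consists of deterministic sample sizes $n_l\ge1$, gains $\alpha_l\in(0,\bar\alpha]$ and mixing weights $\lambda_l\in[0,\bar\alpha]$. We always assume $\bar\alpha<1$ and $\sum_l\alpha_l=\infty$.

**Algorithm 1.** Choose $v_1\in\mathcal V$ and set $\eta_1=m(v_1)$. For $l=1,2,\dots$:

1. Draw $n_l$ independent samples from $f_{v_l}$ and sort them, best first, as $\theta_{(1)},\dots,\theta_{(n_l)}$.
2. Let $k_l$ be the least $k$ with $\sum_{i\le k}W(\theta_{(i)})\ge\rho n_l$.
3. Set $v_{l+1}=m^{-1}(\eta_{l+1})$, where
$$\eta_{l+1}=\alpha_l\frac{\sum_{i\le k_l}Q(\theta_{(i)})\Gamma(\theta_{(i)})}{\sum_{i\le k_l}Q(\theta_{(i)})}+(1-\alpha_l)\Big(\frac{\lambda_l}{n_l}\sum_{i\le n_l}\Gamma(\theta_{(i)})+(1-\lambda_l)\eta_l\Big).$$

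Almost surely, $\eta_{l+1}$ is a convex combination of points of $\overline{\mathcal M}$ that gives weight at least $(1-\bar\alpha)^2$ to $\eta_l\in\mathcal M$. So Step 3 is well defined.

The *original* method of [1] is $(W,Q)=(1,G)$. The method is *balanced* if $W=Q$. The choice $(G,G)$ keeps the ranking and the update formula of [1] and changes only $k_l$. The choice $(1,1)$ is equal-weight CE.

### D. Convergence Analysis

The limiting ODE is
$$\dot\eta=g(m^{-1}(\eta)),\qquad\text{equivalently}\qquad\dot v=I(v)^{-1}g(v).\tag{2}$$
A run is *bounded* if $\{v_l\}$ stays in some compact subset of $\mathcal V$. This is the event described by Assumptions (2d) and (2f) of [1].

Let $t_l=1+\sum_{i<l}\alpha_i$. Let $\sigma_l=n_l^{-1/2}$ if $\Gamma$ is bounded, as it is in [1], and $\sigma_l=n_l^{-1/2}\log(en_l)$ otherwise. We use three conditions on the schedule.

- **(S1)** $\alpha_l\to0$, $n_l\to\infty$, $\sum\lambda_l^2/n_l<\infty$, and $\sum\alpha_l^{p+1}\sigma_l^{2p}<\infty$ for some $p\ge1$.
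- **(S2)** $\lambda_l=O(\alpha_l)$, and $\sigma_l\le\epsilon_l$ for a nonincreasing sequence with $\sum\alpha_l\epsilon_l<\infty$.
- **(S3)** $\lambda_l=O(\alpha_l)$, and $n_l\ge c\,t_l^{2+2\kappa}$ for some $\kappa>0$.

**Theorem 1.** *The drift $g$ is continuous and (2) has unique integral curves. The following statements hold almost surely on the event that the run is bounded.*

*(a) Under (S1), for any $W$ and $Q$, the limit set of $\{\eta_l\}$ is a connected internally chain recurrent set of (2).*

*(b) Under (S1) with $W=Q$, this set consists of equilibria, all with the same elite set.*

*(c) Under (S2) with $W=Q$, we have $\sum_l|v_{l+1}-v_l|<\infty$, and $v_l$ converges to an equilibrium $v^*$.*

*(d) Under (S3) with $W=Q$, there is $\vartheta\in(1/2,1)$, depending on $v^*$, such that for every $\kappa'\in(0,\kappa)$,*
$$|v_l-v^*|=O\big(t_l^{-\kappa'}+t_l^{-(1-\vartheta)/(2\vartheta-1)}\big).$$

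**Theorem 2.** *Let $\mathcal V$ be uniform, as it is for the Gaussian families above. Let $W=Q$ and assume (S3). Then almost surely:*

*(a) Either $\{v_l\}$ visits each compact subset of $\mathcal V$ only finitely often, or the conclusions of Theorem 1(c) and (d) hold.*

*(b) For every top set $A$, if $\limsup_lF_A(v_l)>\rho$, then $F_A(v_l)>\rho$ for all large $l$.*

*(c) If the family is Gaussian with fixed covariance and $H(\theta)\to\infty$ as $|\theta|\to\infty$, then the run converges to an equilibrium.*

Condition (S1) covers the schedules of [1, Assumption (2b)]. When $\sum\alpha_l^2<\infty$ and $\lambda_l=O(\alpha_l)$, it lets $n_l$ grow arbitrarily slowly. Condition (S3) implies (S2), and neither requires $\alpha_l\to0$.

The feasible set is a top set whenever it has positive probability. Theorem 2(b) therefore says that if its weighted mass exceeds $\rho$ by a fixed margin infinitely often, then $A(v_l)$ eventually contains only feasible policies.

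**Remark 1.** Assumption (2c) of [1] requires $G\mathbf 1_{\{H\le d\}}$ to have a unique $(1-\rho)$-quantile. If $P_v(H\le d)=\rho$, every number in $[0,1]$ is such a quantile. On a connected parameter set, that assumption thus prevents the feasible probability from crossing $\rho$. Theorem 1 has no such restriction.

We use the following result of Benaïm. For scalars $\gamma_l\in(0,1]$ and vectors $\xi_l$, write
$$Z_a(\gamma,\xi)=\sup\Big\{\Big|\sum_{l=i}^j\gamma_l\xi_l\Big|:\ a\le i\le j,\ \sum_{l=i}^j\gamma_l\le2\Big\}.$$

**Theorem 3** ([3, Propositions 4.1, 5.3, 6.4 and Theorem 5.7]). *Let $Y$ be a bounded continuous vector field with unique integral curves. Let $\eta_{l+1}=\eta_l+\alpha_l(Y(\eta_l)+e_l)$ be a bounded sequence with $\alpha_l\to0$, $\sum\alpha_l=\infty$ and $Z_a(\alpha,e)\to0$. Then its limit set $L$ is compact, connected, invariant and internally chain recurrent.*

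*Suppose also that a continuous function $q$ decreases strictly along nonconstant orbits in $L$ and takes finitely many values on the equilibria in $L$. Then $L$ consists of equilibria and $q$ is constant on $L$.*

Write Step 3 as
$$\eta_{l+1}=\eta_l+\alpha_l(g(v_l)+e_l),\qquad e_l=e_l'+\frac{(1-\alpha_l)\lambda_l}{\alpha_l}\zeta_l.\tag{3}$$
Here $\zeta_l$ is the average of $X$ over all samples, and $e_l'$ is the $Q$-weighted average of $X$ over the selected samples, minus $g(v_l)$. Let $\mathcal F_l$ be the history before iteration $l$. For these error vectors, $\|\cdot\|$ means $\|\cdot\|_{v_l}$.

We bound the error by counting misclassified samples, which avoids estimating a quantile.

**Lemma 2.** *Let $\mathcal C$ be uniform and $p\ge2$. On $\{v_l\in\mathcal C\}$,*
$$\mathbb E[\|e_l'\|^p\mid\mathcal F_l]\le C\big(n_l^{-1/2}\log(en_l)\big)^p,\qquad\mathbb E[\|\zeta_l\|^p\mid\mathcal F_l]\le Cn_l^{-p/2}.$$
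*If $\mathcal C$ is compact, the first bound can be replaced by $C\sigma_l^p$.*

*Proof.* Condition on $\mathcal F_l$ and drop the index $l$. By the Marcinkiewicz–Zygmund inequality, an average of $n$ independent centered variables with bounded $p$-th moments has $L^p$ norm at most $Cn^{-1/2}$. This handles $\zeta$.

Let $\hat\chi_i$ indicate that sample $i$ is selected, and let $\chi_i$ indicate that it lies in $A(v)$. Both describe initial segments of the sorted sample, so all nonzero differences $\hat\chi_i-\chi_i$ have the same sign. Therefore
$$\sum_i|\hat\chi_i-\chi_i|\le\Big|\sum_iW_i(\hat\chi_i-\chi_i)\Big|\le\bar w+\Big|\sum_iW_i\chi_i-\rho n\Big|.$$
The right side has $L^{2p}$ norm at most $C\sqrt n$. By uniformity and a union bound, $\max_i\|X_i\|$ has $L^{2p}$ norm at most $C\log(en)$. This maximum is bounded by a constant if $\Gamma$ is bounded and $\mathcal C$ is compact.

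By Hölder's inequality, replacing $\hat\chi_i$ with $\chi_i$ in $n^{-1}\sum Q_i\hat\chi_iX_i$ and $n^{-1}\sum Q_i\hat\chi_i$ causes an $L^p$ error of the claimed order. The resulting averages are within $Cn^{-1/2}$ in $L^p$ of the numerator and denominator of (1). Both $n^{-1}\sum Q_i\hat\chi_i$ and the denominator of (1) are at least $\rho/\bar w$, and the numerator of (1) is bounded. The estimate therefore passes to the ratio. □

The next estimate is standard; compare [3, Proposition 4.2].

**Lemma 3.** *Let $\gamma_l\in(0,1]$ be deterministic with $\sum\gamma_l=\infty$. Let $\xi_l$ be martingale differences with $\mathbb E[|\xi_l|^{2p}\mid\mathcal F_l]\le s_l^{2p}$, where $s_l$ is deterministic and $p\ge1$. Then*
$$\mathbb E[Z_a(\gamma,\xi)^{2p}\mid\mathcal F_a]\le C\sum_{l\ge a}\gamma_l^{p+1}s_l^{2p}.$$
*If this series converges, then $Z_a(\gamma,\xi)\to0$ almost surely.*

*Proof.* Split the indices $l\ge a$ into consecutive windows on which $\sum\gamma_l\in[1,2]$. Each sum in the definition of $Z_a$ meets at most four windows. By the inequalities of Burkholder and Hölder, the largest partial sum in a window has conditional $2p$-th moment at most $C\sum\gamma_l^{p+1}s_l^{2p}$, with the sum taken over that window. Adding over windows gives the bound. The last claim follows because $Z_a$ is nonincreasing in $a$. □

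The next two lemmas compare a balanced step with a gradient step for a frozen elite set.

**Lemma 4.** *Let $W=Q$, let $\mathcal C$ be uniform and let $\gamma\in(0,1)$. There are $\delta,c,C>0$, independent of the top set $A$, with the following properties. If $v\in\mathcal C$ and $|\Phi_A(v)|\le\delta$, then*
$$\|g(v)-\nabla\Phi_A(v)\|_v\le C|\Phi_A(v)|^\gamma.\tag{4}$$
*If $v_l\in\mathcal C$, $|\Phi_A(v_l)|\le\delta$ and $\alpha_l\|e_l\|\le\delta$, then*
$$\Phi_A(v_{l+1})-\Phi_A(v_l)\ge-C\alpha_l\big(\|e_l\|^2+|\Phi_A(v_l)|^{2\gamma}\big).\tag{5}$$
*If $\mathcal C$ is compact, then $v_l\in\mathcal C$ and $\alpha_l\|e_l\|\le\delta$ confine $v_{l+1}$ to a fixed compact subset of $\mathcal V$. In that case $c\alpha_l|\nabla\Phi_A(v_l)|^2$ can be added to the right side of (5).*

*Proof.* Since top sets are nested, for small $\delta$ we have
$$P_v(A\triangle A(v))\le|F_A(v)-\rho|\le2|\Phi_A(v)|.$$
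Compare $\nabla\Phi_A=\mathbb E_v[W\mathbf 1_AX]/F_A(v)$ with (1), using Lemma 1 and $\omega(p)\le Cp^\gamma$. This gives (4).

Put $v=v_l$, $\alpha=\alpha_l$, $h=v_{l+1}-v$ and $y=g(v)-\nabla\Phi_A(v)+e_l$. The likelihood ratio $f_{v+h}/f_v$ equals $e^{h\cdot X-\Lambda_v(h)}$. Jensen's inequality under the probability measure proportional to $W\mathbf 1_A\,dP_v$ gives
$$\Phi_A(v+h)-\Phi_A(v)\ge h\cdot\nabla\Phi_A(v)-\Lambda_v(h).$$
Convexity of $\Lambda_v$ gives
$$\Lambda_v(h)\le h\cdot\nabla\Lambda_v(h)=h\cdot(\eta_{l+1}-\eta_l)=\alpha\,h\cdot(\nabla\Phi_A(v)+y).$$
With $\tau=(1-\bar\alpha)/(2\alpha)$, the increment of $\Phi_A$ is therefore at least $2\tau\Lambda_v(h)-h\cdot y$.

For small $\delta$ we have $\|y\|_v\le\tau r_0/4$. Lemma 1 then gives $\tau\Lambda_v(h)-h\cdot y\ge-\|y\|_v^2/\tau$. Hence
$$\Phi_A(v+h)-\Phi_A(v)\ge\tau\Lambda_v(h)-\|y\|_v^2/\tau,$$
and (5) follows from (4).

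Now let $\mathcal C$ be compact. By (3), $\eta_{l+1}$ is bounded. By convexity, its distance from $\mathcal M^c$ is at least $(1-\bar\alpha)^2$ times that of $\eta_l$. So $v_{l+1}$ lies in a fixed compact set. Lemma 1 and the Lipschitz property of $m$ on compact sets then yield
$$\tau\Lambda_v(h)\ge\frac c\alpha|\eta_{l+1}-\eta_l|^2\ge c\alpha\big(\tfrac12|\nabla\Phi_A(v)|^2-|y|^2\big).$$
This proves the last claim. □

**Lemma 5.** *Let $W=Q$, and fix a top set $A$ and a compact $\mathcal C\subset\mathcal V$. There are $\vartheta\in(1/2,1)$ and $\delta,c,C_1>0$ such that, at points of $\mathcal C$ where $|\Phi_A|\le\delta$,*
$$|\nabla\Phi_A|\ge c|\Phi_A|^\vartheta,\qquad|g-\nabla\Phi_A|\le\tfrac12|\nabla\Phi_A|.\tag{6}$$
*If $v_l$ is such a point and $\alpha_l\|e_l\|\le\delta$, then*
$$\Phi_A(v_{l+1})-\Phi_A(v_l)\ge c\alpha_l|\nabla\Phi_A(v_l)|^2-C_1\alpha_l\|e_l\|^2.\tag{7}$$

*Proof.* The function $\Phi_A$ is analytic. Cover its zero set in $\mathcal C$ by finitely many neighborhoods on which the Łojasiewicz inequality holds, and let $\vartheta$ be the largest exponent. These neighborhoods cover $\mathcal C\cap\{|\Phi_A|\le\delta\}$ for small $\delta$. This gives the first inequality in (6).

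Apply Lemma 4 with $\gamma\in(\vartheta,1)$. We have $|\Phi_A|^\gamma\le C\delta^{\gamma-\vartheta}|\nabla\Phi_A|$, so the other two claims follow on decreasing $\delta$. □

*Proof of Theorem 1(a) and (b).* Fix a compact convex $\mathcal C\subset\mathcal V$. The maps $F_A$, $\mathbb E_v[Q\mathbf 1_A]$ and $\mathbb E_v[Q\mathbf 1_AX]$ have derivatives in $v$ that are bounded on $\mathcal C$, uniformly in $A$. In particular,
$$P_v(A(v)\triangle A(v'))\le|F_{A(v')}(v)-F_{A(v')}(v')|\le C|v-v'|.\tag{8}$$
Lemma 1 now gives $|g(v)-g(v')|\le C\omega(|v-v'|)$ for nearby $v,v'\in\mathcal C$. Since $\int_0^1dp/\omega(p)=\infty$, Osgood's criterion gives unique integral curves.

Countably many such sets $\mathcal C$ exhaust the compact subsets of $\mathcal V$, so it suffices to treat runs that stay in one of them. Multiply the field by a smooth cutoff that equals 1 on $m(\mathcal C)$ and has compact support in $\mathcal M$.

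By Lemma 2, the conditional mean of $e_l'\mathbf 1_{\{v_l\in\mathcal C\}}$ is $O(\sigma_l)$, which tends to zero. Lemma 3 and (S1) control its centered part. The martingale $\sum(1-\alpha_l)\lambda_l\zeta_l\mathbf 1_{\{v_l\in\mathcal C\}}$ is bounded in $L^2$ and so converges. Thus $Z_a(\alpha,e)\to0$, and Theorem 3 gives (a).

For (b), let $q(v)=P_{v_1}(A(v))$. This function is continuous by (8) and the equivalence of the measures. On a nonconstant orbit, fix a time $t_0$ and put $A=A(v(t_0))$. Then
$$\frac d{dt}\Phi_A(v(t))\Big|_{t_0}=\|g(v(t_0))\|^2_{v(t_0)}>0.$$
So the elite set is strictly smaller just after $t_0$ and strictly larger just before it. As $t_0$ is arbitrary, $q$ decreases strictly along the orbit.

Now let $v^*$ be an equilibrium and $A=A(v^*)$. At any nearby equilibrium, (6) forces first $\nabla\Phi_A=0$ and then $\Phi_A=0$. Hence $q$ is locally constant on the set of equilibria, and it takes finitely many values on those in $\mathcal C$. Theorem 3 gives (b). □

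For convergence to a point, we use the blocks $B_j=\{l:2^j\le t_l<2^{j+1}\}$, $j\ge0$. They satisfy $|\sum_{l\in B_j}\alpha_l-2^j|\le1$. Put
$$S_j=\sum_{l:\,t_l\ge2^j}\alpha_l\|e_l\|^2.$$

**Lemma 6.** *Let $W=Q$. Suppose that a run has an accumulation point $v^*\in\mathcal V$ and satisfies the following two conditions.*

- ***(E)*** *$\sum_j(2^jS_j)^{1/2}<\infty$.*
- ***(N)*** *No top set $A$ has $\liminf_l\Phi_A(v_l)<0<\limsup_l\Phi_A(v_l)$.*

*Then the run has finite length, $v_l\to v^*$ and $g(v^*)=0$.*

*Proof.* All accumulation points in $\mathcal V$ have the same elite set. Otherwise, a top set strictly between two of their elite sets would violate (N). Call the common set $A$, so that $\Phi_A$ vanishes at every accumulation point.

Let $\mathcal C$ be the preimage under $m$ of a closed ball in $\mathcal M$ centered at $m(v^*)$. With the constants of Lemma 5, define
$$R_l=C_1\sum_{i\ge l}\alpha_i\|e_i\|^2,\qquad u_l=\Phi_A(v_l)-R_l,\qquad D_l=|\nabla\Phi_A(v_l)|.$$
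By (E), $R_l\to0$ and $\alpha_l\|e_l\|\to0$. By Lemma 4, the successors of late iterates in $\mathcal C$ lie in a compact set. Therefore
$$\mu_a:=\sup\{|u_l|+|u_{l+1}|:\ l\ge a,\ v_l\in\mathcal C\}\to0.$$

Consider a stretch $a\le l<b$ on which $v_l\in\mathcal C$, with $a$ large. By (7),
$$1\ge\Delta_l:=u_{l+1}-u_l\ge c\alpha_lD_l^2.\tag{9}$$
In particular, the intervals $[u_l,u_{l+1}]$ have disjoint interiors. Put $J_l=\int_{u_l}^{u_{l+1}}|s|^{-\vartheta}ds$. Each index falls into one of three cases.

*Case 1: $\Delta_l>|u_l|$.* Then $|s|\le2\Delta_l$ on the interval. Since $\vartheta>1/2$,
$$\alpha_lD_l\le C\Delta_l^{1/2}\le C\Delta_l^{1-\vartheta}\le CJ_l.$$

*Case 2: $\Delta_l\le|u_l|$ and $|u_l|>2R_l$.* Then $|\Phi_A(v_l)|\ge|u_l|/2$, so $D_l\ge c|u_l|^\vartheta$ by (6). Also $|s|\le2|u_l|$ on the interval. Thus
$$\alpha_lD_l\le C\Delta_l/D_l\le C\Delta_l|u_l|^{-\vartheta}\le CJ_l.$$

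*Case 3: $\Delta_l\le|u_l|\le2R_l$.* For such $l\in B_j$, the interval lies in $[-4C_1S_j,4C_1S_j]$. Over these indices, (9) gives $\sum\alpha_lD_l^2\le CS_j$. By Cauchy–Schwarz, $\sum\alpha_lD_l\le C(2^jS_j)^{1/2}$.

Cauchy–Schwarz also gives $\sum_{l\in B_j}\alpha_l\|e_l\|\le C(2^jS_j)^{1/2}$. By (3) and (6), $|\eta_{l+1}-\eta_l|\le C\alpha_l(D_l+\|e_l\|)$. Adding the three cases,
$$\sum_{l=a}^{b-1}|\eta_{l+1}-\eta_l|\le C\mu_a^{1-\vartheta}+C\sum_{j:\,2^{j+1}>t_a}(2^jS_j)^{1/2}.$$
The right side does not depend on $b$ and tends to zero as $a\to\infty$.

Choose $a$ large with $\eta_a$ close to $m(v^*)$. The run then never leaves $\mathcal C$, has finite length, and converges to $v^*$. The same estimates give $\sum\alpha_lD_l<\infty$. Since $\sum\alpha_l=\infty$, we conclude that $g(v^*)=\nabla\Phi_A(v^*)=0$. □

*Proof of Theorem 1(c) and (d).* Consider runs that stay in a fixed compact set $\mathcal C$. When taking expectations, replace $e_l$ by $e_l\mathbf 1_{\{v_l\in\mathcal C\}}$.

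Let $\bar\epsilon_j$ be the value of $\epsilon_l$ at the first index of $B_j$. Lemma 2 gives $\mathbb ES_j\le C\sum_{i\ge j}2^i\bar\epsilon_i^2$. Hence
$$\mathbb E\sum_j(2^jS_j)^{1/2}\le C\sum_j2^{j/2}\sum_{i\ge j}2^{i/2}\bar\epsilon_i\le C\sum_i2^i\bar\epsilon_i.$$
The last series converges because $(2^{i-1}-1)\bar\epsilon_i\le\sum_{l\in B_{i-1}}\alpha_l\epsilon_l$. So (E) holds almost surely.

To verify (N), fix such a run and any top set $A$, and put $x_l=\Phi_A(v_l)$. Let $l$ be large.

- If $x_l\ge0$, then $A\supseteq A(v_l)$. Applying (5) to $A(v_l)$ gives $x_{l+1}\ge-C\alpha_l\|e_l\|^2$.
- If $-\delta\le x_l<0$, then (7) gives $x_{l+1}\ge x_l-C\alpha_l\|e_l\|^2$.

By induction, $x_a\ge0$ at a sufficiently large index $a$ implies
$$x_l\ge-C\sum_{i=a}^{l-1}\alpha_i\|e_i\|^2\ge-\delta\qquad(l\ge a).$$
If $\limsup x_l>0$, we can take $a$ arbitrarily large, and so $\liminf x_l\ge0$. This is (N), and Lemma 6 gives (c).

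Under (S3), Lemma 2 gives $\mathbb E\sum\alpha_lt_l^{1+2\kappa'}\|e_l\|^2<\infty$ for every $\kappa'<\kappa$. Thus, almost surely,
$$\sum_{i\ge l}\alpha_i\|e_i\|^2=o(t_l^{-1-2\kappa'}).\tag{10}$$

In the proof of Lemma 6, $u_l$ is eventually nondecreasing and tends to 0. Let $U_j$ be $|u_l|$ at the first index of $B_j$. For large $j$, either $U_{j+1}\le2C_1S_j$, or $|u_l|>2R_l$ throughout $B_j$ and $U_{j+1}>0$. In the second case, (6) and (9) give $|u_l|-|u_{l+1}|\ge c\alpha_l|u_l|^{2\vartheta}$ on $B_j$. By convexity,
$$|u_{l+1}|^{1-2\vartheta}-|u_l|^{1-2\vartheta}\ge c\alpha_l.$$
Summing over $B_j$, we find that in both cases $U_{j+1}\le CS_j+C2^{-j/(2\vartheta-1)}$.

By (9) and Cauchy–Schwarz, the length traveled during $B_j$ is at most $C(2^j(U_j+S_j))^{1/2}$. Summing over the remaining blocks and using (10) proves (d). □

*Proof of Theorem 2.* Lemmas 2 and 4 apply with $\mathcal C=\mathcal V$. So (10), and with it (E), holds almost surely without any boundedness assumption.

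Fix $\kappa'\in(0,\kappa)$, put $p=1+2\kappa'$, and choose $\gamma<1$ with $2\gamma p>p+1$. Let $b_l=t_l^{-p}$ and $R_l=C\sum_{i\ge l}\alpha_i\|e_i\|^2$, with $C$ taken from (5). We claim that, for all large $l$ and all top sets $A$,
$$\Phi_A(v_l)\ge b_l+R_l\quad\Longrightarrow\quad\Phi_A(v_{l+1})\ge b_{l+1}+R_{l+1}.\tag{11}$$

For large $l$, we have $R_l\le b_l$, and there is a top set $A'\subseteq A$ with $\Phi_{A'}(v_l)=b_l+R_l$. Applying (5) to $A'$ gives
$$\Phi_A(v_{l+1})\ge\Phi_{A'}(v_{l+1})\ge b_l+R_{l+1}-C\alpha_l(2b_l)^{2\gamma}.$$
Since $b_l-b_{l+1}\ge p\alpha_l(2t_l)^{-p-1}$ and $2\gamma p>p+1$, this proves (11).

Statement (b) follows from (11) by induction. It implies (N), so Lemma 6 and Theorem 1(d) give (a).

For (c), take a large index $a$ and the top set $A$ with $\Phi_A(v_a)=b_a+R_a$. By (11), $P_{v_l}(A)\ge\rho/\bar w$ for all $l\ge a$. Coercivity of $H$ makes $\theta$ bounded on $A$. With a fixed covariance, the means are therefore bounded, and (a) gives convergence. □

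**Remark 2.** One can also keep the cutoff $k_l=\lceil\rho n_l\rceil$ of [1] and run that algorithm on the equivalent objective $G+c_l$, with deterministic offsets $c_l\ge\sqrt{n_l}$. The ranking is unchanged, and each normalized weight differs from $1/k_l$ by at most $\bar w/(c_lk_l)$. Lemma 2 then holds with the drift of $(W,Q)=(1,1)$, and so do Theorems 1 and 2.

## V. Counterexamples

Both examples use Lebesgue measure on a box $\Theta$ and a linear statistic $\Gamma$. Each can be realized as a one-step decision problem in which $\pi_\theta$ plays the action $\theta$.

### A. The Original Method Can Cycle

**Theorem 4.** *Let $(W,Q)=(1,G)$, $\rho\in(0,1)$ and $M\ge2$. There are an initial parameter and a problem with smooth $G,H$ and $|G-M|\le1$ such that:*

*(a) The ODE (2) has exactly one equilibrium.*

*(b) For every schedule with $\alpha_l\to0$, $\lambda_l=O(\alpha_l)$ and $n_l\ge cl^\beta$ for some $\beta>0$, with positive probability the run is bounded and its limit set contains a nonconstant periodic orbit.*

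*Proof.* Let $\theta=(x_1,x_2,y)\in[-1,1]^2\times[0,1]$, $\Gamma=x$, $H=y$ and $d=1$. Every policy is feasible. Under $f_v$ the coordinates are independent and $y$ is uniform. Write $m(v)=\mu=(\mu_1,\mu_2)$. We construct a drift that combines the rotation of matching-pennies dynamics with a small radial term.

*The radial term.* Let $\phi(s)=s^2-s^4$, and define
$$\chi(\mu_i)=\frac{\mathrm{Cov}_v(\phi(x_i),x_i)}{\mathrm{Var}_v(x_i)}.$$
This function is smooth and odd, with $\chi'(0)=9\,\mathrm{Cov}_0(\phi(x_i),x_i^2)=4/35$. Writing the covariance with two independent copies of $x_i$ shows that $|\chi|\le\max_{[-1,1]}|\phi'|=2$. Hence $|\chi(s)|\le C_0|s|$ for some $C_0$.

As the $i$-th natural parameter tends to $+\infty$, its product with $1-x_i$ converges, with all moments, to a standard exponential variable. So $\chi(s)\to\phi'(1)=-2$ as $s\to1$. It follows that $s\chi(s)$ has supremum below 2 on $(-1,1)$ and tends to $-2$ at both ends.

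Thus $\Psi(v)=\mu_1\chi(\mu_1)+\mu_2\chi(\mu_2)$ is positive for small $v\ne0$ and negative for large $v$. The function $K$ is strictly convex and coercive, with its minimum at 0. We can therefore choose $K(0)<K_1<K_2$ with $\Psi>0$ on $\{K=K_1\}$ and $\Psi<0$ on $\{K=K_2\}$.

*The objective.* Let $\psi$ be a smooth function of $y$, supported in $(0,\rho/2)$, with integral 1. Put $\delta=1/(4C_0)$. For small $\varepsilon>0$, define the following functions of $x$:
$$a=x_1x_2+\delta(\phi(x_1)+\phi(x_2)),\qquad b=1+\varepsilon x_2,\qquad p=\rho+2\varepsilon x_1,$$
$$w=M\varepsilon^2a+M(\rho-p)+\frac{\rho^2}2-\frac{p^2}{2b}.$$
Note that $w=O(\varepsilon)$. Set
$$G(x,y)=M+\frac{p-y}{b}+\psi(y)w.$$
Then $|G-M|\le1$ for small $\varepsilon$.

Let $z=2\varepsilon\mu_1/(1+\varepsilon\mu_2)$. For small $\varepsilon$ and all $v$, we have $\{G\ge M+z\}=\{y\le p-zb\}$. Indeed, both conditions hold when $y<\rho/2$, and $\psi$ vanishes elsewhere. This event has probability $\mathbb E_vp-z\mathbb E_vb=\rho$, so it is $A(v)$. Integrating over $y$ gives
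$$B(x):=\int_0^{p-zb}G\,dy=M\rho+\frac{\rho^2}2+M\varepsilon^2a-\Big(Mz+\frac{z^2}2\Big)b.$$

We have $g(v)=\mathrm{Cov}_v(B,x)/\mathbb E_vB$, and $I(v)$ is diagonal. So (2) becomes
$$\dot v=\frac{M\varepsilon^2}{\mathbb E_vB}\Big[(\mu_2,-\mu_1)+\delta\big(\chi(\mu_1),\chi(\mu_2)\big)+O(\varepsilon|\mu|)\Big],$$
uniformly in $v$. The bracket vanishes at $\mu=0$ and has norm at least $|\mu|/2$ for small $\varepsilon$. This proves (a).

Moreover, $\dot K=\mu\cdot\dot v$ is a positive multiple of $\delta\Psi+O(\varepsilon)$. For small $\varepsilon$, the field therefore points strictly into the annulus $\mathcal R=\{K_1\le K\le K_2\}$ on both boundary curves.

*The random iteration.* Start in the interior of $\mathcal R$ and fix a large index $l_0$. With positive probability, every sample drawn before $l_0$ has $x$ in a small ball around $\eta_1$ contained in $m(\mathcal R)$. On that event, $v_{l_0}\in\mathcal R$.

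Fix a small $\delta'>0$. Apply Markov's inequality to a high moment from Lemma 2. For large $l_0$, with conditional probability at least $1/2$, we have $|e_l|\le\delta'$ whenever $l\ge l_0$ and $v_l\in\mathcal R$. At such steps,
$$K(v_{l+1})-K(v_l)=\alpha_l\big(\dot K(v_l)+O(\delta')+O(\alpha_l)\big).$$
So $K$ increases in a fixed collar of the inner boundary and decreases in a fixed collar of the outer boundary. The steps are too short to jump over either collar. The run therefore stays in $\mathcal R$ with positive probability.

On this event, $e_l\to0$ almost surely by the Borel–Cantelli lemma. By Theorem 3, the limit set is a compact invariant subset of $\mathcal R$. It contains no equilibrium, so the Poincaré–Bendixson theorem gives (b). □

This problem has a smooth drift, and all quantiles of $G$ and $H$ are unique because their laws are supported on intervals. The trapped runs stay in the interior of the compact set $\{K\le K_2+1\}$. With $\lambda_l=0$, $\alpha_l=1/(l+1)$ and $n_l=l$, they thus satisfy Assumptions 1 and 2 of [1], and they contradict [1, Theorem 4]. The proof given there uses a potential whose gradient is $\tilde L$, and such a potential need not exist. Since $M$ is arbitrary, cycling can occur even when the weights are nearly equal.

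### B. The Sample-Size Condition Is Sharp

**Theorem 5.** *Fix $\rho\in(0,1)$ and a schedule with $\lambda_l=O(\alpha_l)$, $n_l\ge cl^\beta$ for some $\beta>0$, and $\sum\alpha_l/\sqrt{n_l}=\infty$. There is a problem with $G=W=Q=1$ on which, with positive probability, the run is bounded and does not converge.*

*Proof.* Let $\theta=(x,y)\in[-3,3]\times[0,1]$, $\Gamma=x$, $\eta_1=0$ and $d=\rho/2$. Put $\gamma_l=\alpha_l/\sqrt{n_l}$.

Starting from $s_0=1-\rho$, choose successive finite index intervals $I_j$ and numbers $s_{j+1}$ as follows. Take $I_j$ so late that $\sqrt{n_l}\,s_j\ge j+1$ on it, and of such length that $\sum_{l\in I_j}\gamma_l\in[1,2]$. Then take $s_{j+1}\in(0,s_j/2]$ with $n_ls_{j+1}\le1/(j+1)$ on $I_j$. Define
$$A_0=\{y\le\rho\},\qquad E_j=\{(-1)^jx\in[1,2],\ \ s_{j+1}<y-\rho\le s_j\}.$$
Set $H=y$ on $A_0\cup\bigcup_jE_j$, and $H=y+1$ elsewhere.

For every $v$, the elite set is $A_0$, which is independent of $x$. Hence $g\equiv0$ and $\eta_{l+1}-\eta_l=\gamma_lY_l$, where $Y_l=\sqrt{n_l}\,e_l$. All estimates below are uniform over $|\eta_l|\le2.9$. In this range, Lemma 2 bounds every conditional moment of $Y_l$.

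*The bias.* Let $b_l=\mathbb E[Y_l\mid\mathcal F_l]$. The ranking within $A_0$ ignores $x$, so selected samples in $A_0$ contribute nothing to $b_l$. Neither does $\zeta_l$. The number of selected samples outside $A_0$ is $N_l=(k_l-\mathrm{Bin}(n_l,\rho))_+$. We have $\mathbb EN_l^2\le Cn_l$, and the central limit theorem gives
$$\frac{\sqrt{n_l}}{k_l}\,\mathbb EN_l\to c_0:=\sqrt{\frac{1-\rho}{2\pi\rho}}.$$
Suppose that, with conditional probability $1-o(1)$, all these samples have $x\in[x_-,x_+]$. Cauchy–Schwarz on the exceptional event then gives
$$c_0(x_--\eta_l)-o(1)\le b_l\le c_0(x_+-\eta_l)+o(1).\tag{12}$$

The set $E_0$ receives at least $cn_l$ samples with probability $1-o(1)$. So, with probability $1-o(1)$, all $N_l$ samples lie in $\bigcup_jE_j$. Thus (12) holds with $[x_-,x_+]=[-2,2]$ as $l\to\infty$.

For $l\in I_j$, the probability that any sample falls in $\bigcup_{i>j}E_i$ is at most $1/(j+1)$. The number of samples in $E_j$ is binomial with mean at least $c(j+1)\sqrt{n_l}$. By Chebyshev's inequality, it exceeds $N_l$ with probability $1-o(1)$. Hence, as $j\to\infty$, (12) holds on $I_j$ with the interval $[1,2]$ for even $j$ and $[-2,-1]$ for odd $j$.

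*Boundedness.* Put $\xi_l=(Y_l-b_l)\mathbf 1_{\{|\eta_l|\le2.9\}}$ and $\delta=\min\{c_0/4,\,0.1\}$. Since $\gamma_l=O(l^{-\beta/2})$, Lemma 3 applies with a large $p$. Thus $Z_a(\gamma,\xi)\to0$ almost surely, and $P(Z_a(\gamma,\xi)\le\delta\mid\mathcal F_a)\ge1/2$ for large $a$. Also, $|\eta_a|\le2$ with positive probability, since all earlier samples may have $|x|\le2$.

Suppose both events occur, with $a$ large. Each later step from $[-2.9,2.9]$ has size at most $2\delta$. By (12), $b_l\le-c_0/4$ when $\eta_l\in[2.5,2.9]$. An excursion above $2.5$ therefore starts at or below $2.5+2\delta$. Over an initial part of the excursion with $\sum\gamma_l=T$, the iterate rises by at most
$$-c_0T/4+\delta(T+1)\le\delta.$$
So $\eta_l$ never exceeds $2.8$. The same argument keeps it at or above $-2.8$.

*Nonconvergence.* Suppose such a run converged to $\eta_\infty$. Summing the recursion over $I_j$ would give $\sum_{l\in I_j}\gamma_lb_l\to0$. By (12), the even intervals then force $\eta_\infty\ge1$ and the odd intervals force $\eta_\infty\le-1$. This is a contradiction. □

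Theorems 1(c) and 5 together give an exact criterion.

**Corollary 1.** *Let $n_l\asymp l^\beta$ with $\beta>0$, and let $\lambda_l=O(\alpha_l)$. Bounded runs of the balanced method converge almost surely on every problem with bounded $\Gamma$ if and only if*
$$\sum_l\frac{\alpha_l}{\sqrt{n_l}}<\infty.$$
*For $\alpha_l\asymp l^{-a}$ with $0\le a\le1$, the condition is $a+\beta/2>1$.*

## VI. Conclusions and Discussions

The chain recurrence guarantee for CCE holds for measurable objectives and constraints. For the original method it cannot be upgraded to convergence to an equilibrium. Counting and averaging the elite samples with the same weights makes that upgrade possible, and Corollary 1 identifies the polynomial schedules that guarantee a single limit.

The results have three limitations. First, an equilibrium is a stationary point of the weighted mass of its own elite set, and without further structure it need not be feasible or optimal. Second, when the covariance is adapted, a run may leave every compact parameter set because its covariance collapses, as happens for the infinite-sample iteration on convex quadratics [9]. Theorem 2(b) still applies to such runs, but we do not prove that their means converge. Third, policies are evaluated exactly. Extending the results to rollout estimates would require a version of Lemma 2 that also counts the samples misranked by evaluation noise.
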